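# A short proof of the fast approximation of the strength of a graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galtier showed that, in a connected unweighted multigraph with $n$ vertices and $m$ edges, a fractional packing of spanning trees within a factor $1+\varepsilon$ of the strength can be computed in time $O(m\log^2 n\log(m/n)/\varepsilon^2)$ and working space $O(m)$, the output not being counted. We give a short, self-contained proof, with the time bound $O(m\log m\log n/\varepsilon^2)$, which implies his. The algorithm repeats one loop over a heap a fixed number of times. Its analysis counts the edges common to several trees, and uses no exponential weights, duality or min–max theorem. The inequality behind this count also gives a short proof of Galtier's linear program of size $O(mn)$ for the weighted strength, with nonnegative edge variables.

**Key-words:** strength of a graph, spanning tree packing, greedy algorithm, binomial moments.

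## 1 Introduction

The strength of a graph, due to Cunningham [3], is the least cost per additional component of breaking the graph apart. Throughout, $G=(V,E)$ is connected and loopless, with $n\ge2$ vertices and $m$ edges, possibly parallel. For a partition $P$ of $V$, let $\delta P$ be the set of edges whose ends lie in different parts. Given positive weights $w$ on the edges, put

$$\sigma_w=\min_{|P|\ge 2}\frac{w(\delta P)}{|P|-1}. \tag{1}$$

The *strength* $\sigma$ is the case $w\equiv1$. Its link with spanning trees is classical, although we shall not use it.

**Theorem 1 (Tutte [17], Nash-Williams [10])** *The maximum number of edge-disjoint spanning trees of $G$ is $\lfloor\sigma\rfloor$.*

Cunningham computed the strength with $O(nm)$ maximum flows, and Trubin [16] and Cheng and Cunningham [2] with $O(n)$. Approximation schemes pack trees instead. The method of Plotkin, Shmoys and Tardos [11] and of Young [18] leads to *greedy packing*, where each new tree is a minimum spanning tree for the loads left by the earlier ones; see also Thorup [15]. The usual analysis compares an exponential potential against an optimal packing, and the direct implementation loses a factor $\sigma$ in time.

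Galtier [5, Theorem 2] removed this factor, reaching time $O(m\log^2 n\log(m/n)/\varepsilon^2)$ in space $O(m)$. He later treated weighted graphs [6]. Chekuri and Quanrud [1] obtained time $O(m\log^3 n/\varepsilon^2)$ for weighted graphs, using dynamic minimum spanning trees. For integral packings, there are the push-relabel algorithms of Quanrud [12] and a randomized exact algorithm running in time $m^{1+o(1)}$ [4].

We reprove the theorem of [5]. From that paper we keep the idea of placing repeated copies of an edge in the first forest that accepts them, the binary search for that forest, and the use of about $m/n$ forests at a time. Related multi-forest versions of Kruskal's algorithm [8] appear in [13, 7]. Two changes shorten the proof.

* **A heap drives the algorithm.** Every forest then ends as a greedy spanning tree, and only one integer per edge is carried from one group of forests to the next. The table of insertion times, the restart lists and the searches for a stopping index in [5] all disappear.
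* **A count replaces the potential.** We show that a greedy tree and $s$ earlier ones have on average at most $(n-1)/\sigma^s$ edges in common. This follows from (1) by a one-line induction, without reference to an optimal packing. The use of binomial moments in place of exponential ones is borrowed from tail estimates in probability [14].

Section 2 proves the one inequality on which everything rests. Section 3 contains the algorithm and its analysis. Section 4, which does not depend on Section 3, treats the polyhedral formulation. Theorems 2 and 3 are numbered as in [5].

## 2 Two basic facts

For $y\in\mathbb R^E$ and $T\subseteq E$, write $y(T)=\sum_{e\in T}y_e$.

**Definition 1** *A spanning tree $T$ is* greedy *for $y$ if the ends of every edge $e\in E$ are joined in $T$ by a path whose edges $f$ all satisfy $y_f\le y_e$.*

A minimum spanning tree is greedy, since otherwise $e$ could replace a heavier edge of the path. A tree that is greedy for $y$ remains so when a nondecreasing function is applied to all the values $y_e$. The next fact is the standard level-set argument for such trees.

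**Fact 1** *If $y\ge0$ and $T$ is greedy for $y$, then $\sigma_w\,y(T)\le\sum_{e\in E}w(e)y_e$.*

PROOF. For $t\ge0$, let $H_t=\{e:y_e>t\}$. The components of $(V,T\setminus H_t)$ form a partition $P$ with $|T\cap H_t|+1$ parts. Since $T$ is greedy, an edge outside $H_t$ has both ends in one part, so $\delta P\subseteq H_t$. By (1), or trivially if $|P|=1$, we get $\sigma_w|T\cap H_t|\le w(H_t)$. Integrate over $t\geq 0$. □

Section 3 needs only Fact 1. The following known consequence is used in Section 4. It also shows that (1) agrees with the definition of the strength by packings adopted in [5].

**Fact 2** *The minimum of $\sum_e w(e)y_e$ over the vectors $y\ge0$ with $y(T)\ge1$ for all spanning trees $T$ equals $\sigma_w$. Hence, by linear duality, $\sigma_w$ is the largest value of a fractional packing of spanning trees with capacities $w$.*

PROOF. Fact 1, applied to a minimum spanning tree, shows that every such $y$ costs at least $\sigma_w$. Conversely, let $P$ attain (1). Every spanning tree has at least $|P|-1$ edges in $\delta P$. So the vector equal to $1/(|P|-1)$ on $\delta P$ and to $0$ elsewhere is feasible, and it costs $\sigma_w$. □

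## 3 A fast approximation by counting

**Theorem 2** *Given a connected unweighted multigraph $G$ and $\varepsilon\in(0,1]$, a deterministic algorithm outputs, in time $O(m\log m\log n/\varepsilon^2)$ and working space $O(m)$, spanning trees $T_1,\dots,T_p$ and positive numbers $\lambda_1,\dots,\lambda_p$ such that*

$$\sum_{j:\,e\in T_j}\lambda_j\le1\quad\text{for all }e\in E,\qquad\text{and}\qquad\sum_{j=1}^p\lambda_j\ge\frac{\sigma}{1+\varepsilon}. \tag{2}$$

In complexity bounds, $\log x$ stands for $\max(1,\log_2x)$. Then $\log m\le\log n+\log(m/n)\le2\log n\log(m/n)$, so Theorem 2 implies the bound of [5].

We count operations on machine words, which are large enough to hold our counters. As in [5], a finished group of trees is not kept in memory: it is written to the output. This convention is needed for an explicit list of trees, since a cycle requires $n$ different trees when $\varepsilon<1/(n-1)$.

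The algorithm, called $\mathcal A$, maintains an integer *load* $\ell(e)$ for each edge.

**Step 1.** Set $q:=\lceil2/\varepsilon\rceil$, $r:=q\lceil\log_2n\rceil$, $k:=\lceil m/(n-1)\rceil$, and $\ell(e):=0$ for all $e$.

**Step 2.** Run the following *phase* $qr$ times, without resetting the loads.

```
F_1, ..., F_k := empty forests on V;   Q := E
While Q is not empty do
    Select an edge e of Q with least load
    If some F_i does not connect the ends of e
        Then add e to the first such F_i and increase its load by 1
        Else remove e from Q
Output F_1, ..., F_k
```

**Step 3.** Call the forests $T_1,\dots,T_p$ in order of output, where $p=qrk$. Let $L$ be the largest load, and output the common weight $\lambda_j:=1/L$.

**Lemma 1** *Algorithm $\mathcal A$ can be run in time $O(m\log m\log n/\varepsilon^2)$ and working space $O(m)$.*

PROOF. An edge enters $F_{i+1}$ only if $F_i$ already connects its ends. Hence vertices connected in $F_{i+1}$ are connected in $F_i$, and the first forest accepting $e$ can be found by binary search.

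Keep $Q$ in a binary heap. In each forest, label the vertices by their component, so that a connectivity test takes constant time. When two components merge, relabel the smaller one; each vertex is then relabelled at most $\log_2n$ times per forest.

Each iteration adds an edge to a forest or removes one from $Q$. A phase therefore has at most $k(n-1)+m\le3m$ iterations. They cost $O(\log m)$ each, plus $O(kn\log n)=O(m\log n)$ in total for relabelling. There are $qr=O(\log n/\varepsilon^2)$ phases, and the space used is $O(m+kn)=O(m)$. □

Let $\ell_j(e)$ be the number of forests among $T_1,\dots,T_{j-1}$ that contain $e$.

**Lemma 2** *Each $T_j$ is a spanning tree, and it is greedy for $\ell_j$.*

PROOF. We start with two observations.

(a) During a phase, the load of the selected edge never decreases from one iteration to the next, because loads only grow and $Q$ only shrinks.

(b) Once an edge has entered $F_i$, its ends stay connected in $F_1,\dots,F_i$ for the rest of the phase. So each edge enters its forests in order of their indices. In particular, an edge $f$ that enters $T_j$ does so when selected with load $\ell_j(f)$.

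Fix an edge $e$ and consider the phase that builds $T_j$. During this phase, $e$ is selected with every load from its initial one to its final one, inclusive, and $\ell_j(e)$ lies in this range. When $e$ is selected with load $\ell_j(e)$, it has by (b) already entered all those forests before $T_j$ that it will ever enter. So either it now enters $T_j$, or $T_j$ already connects its ends.

In both cases, $T_j$ connects the ends of $e$ after this iteration. By (a) and (b), every edge $f$ then in $T_j$ satisfies $\ell_j(f)\le\ell_j(e)$. Since $e$ is arbitrary and $G$ is connected, both claims follow. □

For an integer $s\ge0$, put

$$B_s(j)=\sum_{e\in T_j}\binom{\ell_j(e)}{s}.$$

This counts the ways to choose $s$ trees before $T_j$ and an edge that they all share with $T_j$.

**Lemma 3** *For all $s\geq 0$ and $1\le j\le p$, we have $\displaystyle B_s(j)\le\frac{n-1}{\sigma^s}\binom{j-1}{s}$.*

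PROOF. We use induction on $s$, the case $s=0$ being an equality. Let $s\ge1$, and recall that $\sum_{a=0}^{b-1}\binom a{s-1}=\binom bs$. As $T_i$ runs through the trees before $T_j$ that contain a given edge $e$, the number $\ell_i(e)$ runs through $0,\dots,\ell_j(e)-1$. Hence

$$\binom{\ell_j(e)}s=\sum_{i<j:\ e\in T_i}\binom{\ell_i(e)}{s-1}.$$

By Lemma 2, $T_j$ is greedy for $y_e=\binom{\ell_j(e)}s$. Fact 1 with $w\equiv1$ and the induction hypothesis now give

$$\sigma B_s(j)\le\sum_{e\in E}\binom{\ell_j(e)}s=\sum_{i<j}B_{s-1}(i)\le\frac{n-1}{\sigma^{s-1}}\sum_{i<j}\binom{i-1}{s-1}=\frac{n-1}{\sigma^{s-1}}\binom{j-1}s.\qquad\square$$

PROOF OF THEOREM 2. Lemma 1 gives the complexity, and Lemma 2 shows that the output consists of spanning trees. No edge lies in more than $L$ of them, which is the first half of (2). Since $\sum_j\lambda_j=p/L$, it remains to prove that $L\le(1+\varepsilon)p/\sigma$.

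Take an edge $e$ of load $L$ and the last tree $T_j$ containing it, so that $\ell_j(e)=L-1$. If $L>r$, Lemma 3 gives

$$(L-r)^r\le r!\binom{L-1}r\le r!\,B_r(j)\le n\left(\frac p\sigma\right)^r.$$

So in all cases $L\le r+n^{1/r}p/\sigma$. The partition into singletons shows that $\sigma\le k$, whence $r=p/(qk)\le p/(q\sigma)$. Moreover, $n^{1/r}\le2^{1/q}\le1+1/q$. Therefore

$$L\le\left(1+\frac2q\right)\frac p\sigma\le(1+\varepsilon)\frac p\sigma.\qquad\square$$

**Remark.** Multiplying Lemma 3 by $\varepsilon^s$ and summing over $s$ gives $\sum_{e\in T_j}(1+\varepsilon)^{\ell_j(e)}\le(n-1)(1+\varepsilon/\sigma)^{j-1}$. This is the kind of exponential estimate used in [5, 18]. Lemma 3 is its coefficient-by-coefficient form, and a single coefficient suffices.

## 4 The polyhedral formulation

The second result of [5] is a linear program of size $O(mn)$ for $\sigma_w$. It is derived there by applying Farkas' lemma to a flow description of the spanning tree polytope [9]. With Fact 2 at hand, it can be checked directly.

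Replace every edge by two opposite arcs, fix a root $\rho$, and let $U=V\setminus\{\rho\}$. The variables are $y_e\ge0$ for each edge $e$, a scalar $\varphi\ge0$, and, for each $u\in U$, numbers $\mu^u_a\ge0$ on the arcs and real numbers $\gamma^u_v$ on the vertices.

**Theorem 3** *For a connected graph with positive weights $w$, the number $\sigma_w$ is the minimum of $\sum_e w(e)y_e$ over these variables, subject to*

$$\gamma^u_v-\gamma^u_{v'}\le\mu^u_a\qquad\text{for each }u\in U\text{ and each arc }a\text{ from }v\text{ to }v', \tag{3}$$

$$\sum_{u\in U}\mu^u_a\le y_e+\varphi\qquad\text{for each edge }e\text{ and each of its two arcs }a, \tag{4}$$

$$\sum_{u\in U}(\gamma^u_\rho-\gamma^u_u)\ge1+(n-1)\varphi. \tag{5}$$

*Moreover, every feasible solution satisfies $y(T)\ge1$ for all spanning trees $T$.*

PROOF. Take a feasible solution and a spanning tree $T$, and let $\vec T$ be its orientation away from $\rho$. Summing (3) along the path from $\rho$ to $u$ gives $\gamma^u_\rho-\gamma^u_u\le\sum_{a\in\vec T}\mu^u_a$, since $\mu\ge0$. By (5) and (4),

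$$1+(n-1)\varphi\le\sum_{a\in\vec T}\sum_{u\in U}\mu^u_a\le y(T)+(n-1)\varphi.$$

So $y(T)\ge1$, and by Fact 2 the solution costs at least $\sigma_w$.

Conversely, let $P$ attain (1), and put $c=1/(|P|-1)$. Set $y_e=c$ on $\delta P$. In each part $S$ not containing $\rho$, choose one vertex $u$, and set $\gamma^u_v=c$ for $v\notin S$ and $\mu^u_a=c$ for the arcs $a$ entering $S$. Set all other variables to zero.

The left side of (3) is positive only when $a$ enters the part for which $u$ was chosen, and then both sides equal $c$. An arc enters at most one part, and does so only if its edge is in $\delta P$, which gives (4). Both sides of (5) equal $1$. This solution is thus feasible, and it costs $\sigma_w$. □

**Remark.** The constraint $y\ge0$ is present in the derivation in [5], but is missing from the program displayed there. It cannot be dropped. On the path $\rho,u,v$ with weights $1$ and $2$, take $y=(1+t,-t)$, $\varphi=t$ and $\gamma^u_\rho=\mu^u_{\rho u}=1+2t$, with all other variables zero. This satisfies (3)–(5) for every $t\ge0$ and costs $1-t$.

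## References

[1] C. Chekuri and K. Quanrud. Near-linear time approximation schemes for some implicit fractional packing problems. In *Proc. SODA*, 2017.

[2] E. Cheng and W. H. Cunningham. A faster algorithm for computing the strength of a network. *Inform. Process. Lett.*, 49:209–212, 1994.

[3] W. H. Cunningham. Optimal attack and reinforcement of a network. *J. ACM*, 32:549–561, 1985.

[4] H. Fleischmann, T. Saranurak, B. Wang, and Z. Zhou. Exact (min-cost) arborescence packing and tree packing in almost-linear time. arXiv:2612.22926, 2026.

[5] J. Galtier. New algorithms to compute the strength of a graph. Research Report 6592, INRIA, 2008.

[6] J. Galtier. Computing weighted strength and applications to partitioning. *SIAM J. Discrete Math.*, 32, 2018.

[7] S. Janson and G. B. Sorkin. Successive minimum spanning trees. In *Proc. APPROX/RANDOM*, article 60, 2019.

[8] J. B. Kruskal. On the shortest spanning subtree of a graph and the traveling salesman problem. *Proc. Amer. Math. Soc.*, 7:48–50, 1956.

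[9] T. Magnanti and L. Wolsey. Optimal trees. In *Handbooks in OR & MS*, volume 7. Elsevier, 1995.

[10] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.*, 36:445–450, 1961.

[11] S. Plotkin, D. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. In *Proc. FOCS*, pages 495–504, 1991.

[12] K. Quanrud. Faster exact and approximation algorithms for packing and covering matroids via push-relabel. arXiv:2303.01478, 2023.

[13] J. Roskind and R. E. Tarjan. A note on finding minimum-cost edge-disjoint spanning trees. *Math. Oper. Res.*, 10:701–708, 1985.

[14] J. P. Schmidt, A. Siegel, and A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.*, 8:223–250, 1995.

[15] M. Thorup. Fully-dynamic min-cut. *Combinatorica*, 27:91–127, 2007.

[16] V. A. Trubin. Strength of a graph and packing of trees and branchings (in Russian). *Kibernetika i Sistemnyi Analiz*, 3:94–99, 1993.

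[17] W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. *J. London Math. Soc.*, 36:221–230, 1961.

[18] N. Young. Randomized rounding without solving the linear program. In *Proc. SODA*, pages 170–178, 1995.
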